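# CROSSING OF SIGNALS IN PLANE PERFECT GRAMMARS

Claude

*Autonomous unpublished manuscript*

Two-dimensional grammars are studied whose structure is drawn without crossings in a disc, with the border cells of the image in their natural order on the boundary. It is proved that a perfect grammar of this kind needs at least $1.5^n$ nodes and arcs to carry $n$ binary signals across $n$ others, although an imperfect one with four structural symbols recognizes the same images exactly. For all sets of border images defined by pairing the cells with equalities, the smallest perfect and the smallest arborescent grammars of this kind are polynomially related in size.

## THE PRESENT STATE OF THE QUESTION

Schlesinger [1] gave two recognition algorithms for two-dimensional grammars. The first, elimination, is now called arc consistency. The second, minimization of the potential function, is the dual of the basic linear programming relaxation of a labelling problem [2]. Either may reply "don't know." He singled out the *perfect* grammars, for which this cannot happen, and proved that arborescent grammars are perfect. He also observed that every grammar has a perfect equivalent, obtained by storing all its images. It is natural to ask how much smaller that equivalent can be made.

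The question has a geometrical side. In Examples 1, 2 and 4 of [1] the description field is a single layer of cells beneath the image, while Examples 5–7 use several levels. For an ordinary grammar the difference is slight, since the cells beneath one point can be merged into one cell. We shall see that for a perfect grammar the difference between one level and two is exponential.

Three groups of earlier results bear on the question without deciding it.

1. A perfect grammar gives a linear description of the convex hull of its images, so lower bounds on extension complexity [3–5] apply to it. Elimination is a monotone computation [6], so lower bounds for monotone circuits [7] apply as well. Used in this way, both methods need a set of images that is itself difficult. They give nothing for our main example, whose convex hull is a cube.

2. Crossings can be removed from a labelling problem at polynomial cost, both for the linear relaxation (Průša and Werner [8]) and for the integer problem (Li, Shekhovtsov and Huber [9]). These constructions concern optimal values. They make no promise about perfection.

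3. For planar monotone circuits [10], perfect matchings [11] and tight graphs [12], it is known that no gadget can replace a crossing. No such theorem is possible here, because a star with four leaves is a perfect grammar that realizes one crossing. An obstruction must involve many crossings together, and must cover grammars that encode the signals jointly or route them differently for different images.

The present article finds such an obstruction for *plane* grammars, that is, grammars drawn without crossings in a disc with the border cells in order on its boundary. The number of cells, their alphabets and their constraints are arbitrary.

The main step is Theorem 1. Suppose that the potential function of a plane grammar always attains the maximum similarity, and that two signals pass from border to border across one another. Then their product is a sum of functions of single cells. The reason is that optimal potentials turn the signals into flows, and the intersection number of two flows in the plane can be computed cell by cell. For a perfect grammar it follows that a face of the local polytope projects onto a correlation polytope, to which the bound of Kaibel and Weltge [4] applies.

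We draw three consequences. For the images of a woven fabric with $n$ horizontal and $n$ vertical threads, the least size of a perfect plane grammar lies between $1.5^n$ and $O(n^22^n)$ (Theorem 2). For an arbitrary pairing of border cells by equalities, perfect plane grammars gain at most a polynomial over arborescent plane ones (Theorem 3). If $k\le n$ cells may lie outside the plane, the logarithm of the least size for the fabric is $\Theta(n/(k+1))$, up to an additive $O(\log n)$ (Theorem 4).

## PLANE GRAMMARS

A grammar $G$ has a finite set $T$ of *cells*, divided into visual cells and description cells, and a graph on $T$, its *structure*. Each cell $t$ has a finite set of symbols. A pair consisting of a cell and one of its symbols is a *node*. For adjacent cells, certain pairs of nodes are declared to be *arcs*. The *size* $|G|$ is the total number of nodes and arcs.

By a *variant* we always mean a feasible one: a choice $z=(z_t)$ of one symbol in each cell such that the nodes chosen in adjacent cells form arcs. Its restriction $v$ to the visual cells is an *image* generated by $G$. A real function on the variants is *additive* if it has the form $\sum_{t\in T}g_t(z_t)$.

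A *subgrammar* is obtained by deleting nodes, together with their arcs, and possibly further arcs. It is *nonempty* if each cell retains a node. It is *undiminishable* if each remaining node has a remaining arc to every adjacent cell. A grammar is *perfect* if each of its nonempty undiminishable subgrammars has a variant. Subgrammars of a perfect grammar are evidently perfect. A grammar is *arborescent* if its structure is a tree. Such grammars are perfect [1], and hence so are grammars whose structure is a forest.

**Definition 1.** Let a sequence of distinct visual cells, called *border cells*, be prescribed. A grammar is *plane* if its structure can be drawn without crossings in a closed disc, with the border cells on the boundary in the prescribed cyclic order.

Consider a similarity function $F(v)=\sum_t f_t(z_t)$, where the $f_t$ are arbitrary real functions for visual cells and zero for description cells. A *vector of potentials* $\varphi$ consists of a number $h_t$ for each cell and a number $\varphi_{tt'}(a)$ for each symbol $a$ of $t$ and each neighbour $t'$ of $t$. It is *feasible* if the *slacks*

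$$s_t(a)=h_t-f_t(a)-\sum_{t'}\varphi_{tt'}(a),\qquad s_{tt'}(a,a')=\varphi_{tt'}(a)+\varphi_{t't}(a')$$

of all nodes and arcs are nonnegative. The *potential function* is $K=\sum_t h_t$. (In [1], $h_t=0$ for description cells. On a connected structure this makes no difference, since constants can be moved between adjacent cells.) Every variant satisfies

$$\sum_t s_t(z_t)+\sum_{\{t,t'\}}s_{tt'}(z_t,z_{t'})=K-F(v),\tag{1}$$

where the second sum runs over adjacent pairs. Thus $K\ge\max F$ for feasible potentials. We write $G'(\varphi)$ for the subgrammar left after deleting all nodes and arcs of positive slack.

**Definition 2.** A grammar generating at least one image is *exact* if, for every similarity function, some feasible vector of potentials has $K=\max F$.

The *local polytope* $\Lambda(G)$ consists of the nonnegative weightings of nodes and arcs satisfying two conditions. The weights of the nodes in each cell sum to one. The weight of each node equals the total weight of its arcs to any given adjacent cell. By linear programming duality, if $\Lambda(G)$ is nonempty, the minimum of $K$ is attained and equals the maximum over $\Lambda(G)$ of the linear form with coefficients $f_t(a)$.

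Let $M(G)\subseteq\Lambda(G)$ be the convex hull of the indicator vectors of the variants. Additive functions extend to linear functions on $M(G)$. The following fact is implicit in the proofs of Theorems 2 and 4 of [1].

**Assertion 1.** If $G$ is perfect, then $\Lambda(G)=M(G)$. In particular, a perfect grammar that generates an image is exact.

**Proof.** Let $\lambda$ be a vertex of $\Lambda(G)$. Its support is a nonempty undiminishable subgrammar and therefore contains a variant, with indicator vector $\chi$. For small $\varepsilon>0$, both points $\lambda\pm\varepsilon(\chi-\lambda)$ belong to $\Lambda(G)$. Hence $\lambda=\chi$. Exactness follows by duality. Q.E.D.

## THE "WEAVE" PREDICATE

A fabric has $n$ horizontal threads with colours $r_1,\dots,r_n\in\{0,1\}$ and $n$ vertical threads with colours $c_1,\dots,c_n\in\{0,1\}$. For $1\le i,j\le n$, the visual cell $(i,j)$ shows the upper thread, namely $r_i$ if $i+j$ is even and $c_j$ otherwise. The ends of the threads are also visible: the cells $(i,0)$ and $(i,n+1)$ show $r_i$, and the cells $(0,j)$ and $(n+1,j)$ show $c_j$. These $4n$ cells, in their order round the square, are the border cells. We denote the resulting set of $4^n$ images by $W_n$.

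Recognition of $W_n$ is trivial, since each thread can be treated separately. If the cells showing each thread are joined in a path by equality constraints, we obtain a perfect grammar of size $O(n^2)$. It can be laid out in two levels, one for each direction.

There is also a small plane grammar. Put a description cell with the symbol $(r_i,c_j)$ at each point $(i,j)$, $1\le i,j\le n$. Require horizontal neighbours to agree in the first component and vertical neighbours in the second. Attach each visual cell to the nearest description cell, from which it copies the appropriate component. This grammar has four structural symbols and the grid structure of Example 1 of [1]. It belongs to the following class.

**Definition 3.** A grammar is *threaded* if there is a set of binary variables with these properties:

a) each cell holds some of the variables, and its symbols are all assignments to them;

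b) each visual cell holds one variable, and each variable is held by a visual cell;

c) adjacent cells hold exactly one common variable, and their arcs are all the pairs that agree on it;

d) the cells holding any one variable form a connected subgraph.

For an ideal image, elimination in a threaded grammar spreads each observed signal along its thread. It either empties a cell or leaves one node in every cell, so it always decides feasibility. Real images cause no difficulty either.

**Assertion 2.** Let $G$ be threaded and let $\varphi$ be feasible. If $G'(\varphi)$ contains a nonempty undiminishable subgrammar, then it contains a variant, and $K=\max F$. Consequently $G$ is exact.

**Proof.** Call the subgrammar $H$. By c) and d), the values that a variable $x$ takes on the nodes of $H$ form the same nonempty set $R_x$ in every cell holding $x$.

Let adjacent cells $t,t'$ share $x$, and let $m_{tt'}(\xi)$ be the minimum of $\varphi_{tt'}$ over the symbols with $x=\xi$. Feasibility gives $m_{tt'}(\xi)+m_{t't}(\xi)\ge0$. An arc of $H$ has zero slack, so both its ends attain the respective minima. Therefore

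$$m_{tt'}(\xi)+m_{t't}(\xi)=0\qquad(\xi\in R_x).\tag{2}$$

Define $s_t^*$ as $s_t$ with each $\varphi_{tt'}$ replaced by $m_{tt'}$. Then $s_t^*\ge s_t\ge0$, and $s_t^*$ vanishes on the nodes of $H$. Since $s_t^*$ is a sum of functions of one variable each, its minimizers form a product set. Hence it vanishes whenever each variable $x$ held by $t$ takes a value in $R_x$.

Choose one value from each $R_x$, and let $z$ be the resulting variant. By (2), $0=\sum_t s_t^*(z_t)=K-F(v)$. By (1), all slacks of $z$ vanish, so $z$ lies in $G'(\varphi)$.

Finally, if $\varphi$ minimizes $K$, complementary slackness puts the support of an optimal point of $\Lambda(G)$ inside $G'(\varphi)$. This support is nonempty and undiminishable, so $G$ is exact. Q.E.D.

The four-symbol grammar is nevertheless imperfect for $n\ge2$. Keep only the symbols with equal components in three cells of a $2\times2$ square, and only those with unequal components in the fourth. The resulting subgrammar is undiminishable and has no variant.

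This defect arises because one cell sees two threads at once. One might hope to avoid it by a different encoding. We next show that every exact plane grammar sees the product of any two crossing threads, though perhaps only as a sum over many cells.

## MULTIPLICATION OF CROSSING SIGNALS

A *circulation* on a graph is a real function $\Phi(t,t')=-\Phi(t',t)$ on ordered adjacent pairs such that $\sum_{t'}\Phi(t,t')=0$ at every vertex. We need the classical fact that two cycles in the plane have intersection number zero, in a form that separates the contributions of the vertices.

**Assertion 3.** Let $\Phi,\Psi$ be circulations on a graph drawn in the plane without crossings. For each vertex $t$, list its neighbours $t_1,\dots,t_d$ in the counterclockwise order of the edges, starting anywhere, and put

$$\omega_t=\sum_{i<j}\Phi(t,t_i)\Psi(t,t_j)+\frac12\sum_j\Phi(t,t_j)\Psi(t,t_j).$$

Then $\sum_t\omega_t=0$.

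**Proof.** There is a function $u$ on the faces such that $\Phi(t,t')$ equals the value of $u$ on the left of the directed edge minus its value on the right. For a unit flow round a simple counterclockwise cycle, take the indicator of the interior. Every circulation is a linear combination of such flows.

Let $\bar u(t,t')=\bar u(t',t)$ be the mean of the values on the two sides of the edge. If $u_0$ is the value on the right of $(t,t_1)$, then going round $t$ gives

$$\bar u(t,t_j)=u_0+\sum_{i<j}\Phi(t,t_i)+\tfrac12\Phi(t,t_j).$$

Since $\sum_j\Psi(t,t_j)=0$, we have $\omega_t=\sum_j\bar u(t,t_j)\Psi(t,t_j)$. In the sum over all $t$, the two terms belonging to each edge cancel. Q.E.D.

**THEOREM 1.** Let $G$ be an exact plane grammar with border cells $1,\dots,l$, in this order. Suppose that real functions $p_i,q_i$ satisfy

$$\sum_{i=1}^l p_i(v_i)=\sum_{i=1}^l q_i(v_i)=0$$

for every generated image $v$. Then the function

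$$\sum_{i<j}p_i(v_i)\,q_j(v_j)\tag{3}$$

is additive. The conclusion also holds for an exact grammar whose structure becomes plane after the deletion of some description cells, provided that each deleted cell has the same symbol in all variants.

**Proof.** Fix a variant $z^0$, with image $v^0$. Subtract $p_i(v_i^0)$ from $p_i$ and $q_i(v_i^0)$ from $q_i$. This preserves the hypothesis and changes (3) by an additive function. We may thus assume that all $p_i$ and $q_i$ vanish on $v^0$.

Take the similarity function with $f_i=p_i$ on the border and $f_t=0$ elsewhere. It vanishes on all generated images. By exactness there is a feasible vector $\varphi$ with $K=0$. By (1), every node and arc of every variant has zero slack.

For a variant $z$, put

$$\Phi_z(t,t')=\varphi_{tt'}(z_t^0)-\varphi_{tt'}(z_t).$$

The vanishing of the arc slacks of $z$ and $z^0$ gives $\Phi_z(t,t')=-\Phi_z(t',t)$. The vanishing of their node slacks gives

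$$\sum_{t'}\Phi_z(t,t')=f_t(z_t)-f_t(z_t^0)=f_t(z_t).$$

Add a vertex $o$ outside the disc and join it to the border cells without crossings. After reflecting the drawing if necessary, the edges to $1,\dots,l$ leave $o$ in counterclockwise order. Set

$$\Phi_z(o,i)=-\Phi_z(i,o)=p_i(v_i).$$

Now $\Phi_z$ is a circulation. Moreover, for each $t\in T$, its values on all edges leaving $t$ depend only on the symbol $z_t$. Construct a circulation $\Psi_z$ from the $q_i$ in the same way.

Apply Assertion 3 to $\Phi_z$ and $\Psi_z$, using the same lists of neighbours for all $z$. For $t\in T$, the term $\omega_t$ is a function of $z_t$ alone. The term $\omega_o$ equals (3) plus $\frac12\sum_i p_i(v_i)q_i(v_i)$. Consequently

$$\sum_{i<j}p_i(v_i)q_j(v_j)=-\sum_{t\in T}\omega_t(z_t)-\frac12\sum_i p_i(v_i)q_i(v_i),$$

which is additive.

If a description cell has the same symbol in all variants, then $\Phi_z$ and $\Psi_z$ vanish on all its edges. Such cells can therefore be deleted before Assertion 3 is applied. Q.E.D.

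The case we shall use is the following. Let $a<b<a'<b'$ be border cells with binary signals, and suppose that $v_a=v_{a'}$ and $v_b=v_{b'}$ in all images. Take $p_a=v_a$, $p_{a'}=-v_{a'}$, $q_b=v_b$, $q_{b'}=-v_{b'}$, and let the other functions be zero. Then (3) becomes

$$v_av_b-v_av_{b'}+v_{a'}v_{b'}=v_av_b.\tag{4}$$

Thus the product of two crossing signals is additive.

## PERFECT GRAMMARS FOR THE WEAVE

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of facets of a polytope having $P$ as an affine image. It does not increase on passing to a face or an affine image. The only inequalities defining $\Lambda(G)$ are those of nonnegativity, so Assertion 1 gives

$$\operatorname{xc}(M(G))\le|G|\qquad\text{for perfect }G.\tag{5}$$

Kaibel and Weltge [4, Theorem 1], sharpening a theorem of Fiorini et al. [3], proved that the correlation polytope

$$\operatorname{COR}(s)=\operatorname{conv}\{(y_iy_j)_{i,j=1}^s:\ y\in\{0,1\}^s\}$$

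has extension complexity at least $1.5^s$ for $s\ge1$.

A graph *has a $K_s$ minor* if it contains $s$ disjoint nonempty connected sets of vertices, every two of which are joined by an edge. The next assertion is the usual contraction argument for correlation polytopes (compare [5]).

**Assertion 4.** Let $X$ be a graph with a $K_s$ minor, $s\ge1$. To each vertex $e$ of $X$ let there correspond an additive function $x_e$ on the variants of $G$, with values 0 and 1. Suppose that all combinations of values of the $x_e$ occur, and that $x_ex_{e'}$ is additive for every edge $ee'$ of $X$. Then $\operatorname{xc}(M(G))\ge1.5^s$.

**Proof.** Let $C_1,\dots,C_s$ be the connected sets of the minor. Sum the functions $x_e+x_{e'}-2x_ex_{e'}$ over all edges lying within one of these sets. The sum is additive and nonnegative, so its zero set is a face of $M(G)$.

The variants on this face are exactly those for which $x_e$ has a common value $y_i$ throughout each $C_i$. All $y\in\{0,1\}^s$ occur. On these variants $y_i$ equals $x_e$ for any $e\in C_i$, and $y_iy_j$ equals $x_ex_{e'}$ for any edge $ee'$ between $C_i$ and $C_j$. Hence a linear map takes the face onto $\operatorname{COR}(s)$. Q.E.D.

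**THEOREM 2.** Every exact plane grammar $G$ generating $W_n$ satisfies $\operatorname{xc}(M(G))\ge1.5^n$. Every perfect plane grammar generating $W_n$ has size at least $1.5^n$. There is an arborescent plane grammar generating $W_n$ of size $O(n^22^n)$.

**Proof.** The ends of a horizontal and a vertical thread alternate round the border. By Theorem 1 and (4), all products $r_ic_j$ are additive. The complete bipartite graph on the $r_i$ and $c_j$ has a $K_n$ minor, with the sets $\{r_i,c_i\}$. Assertion 4 gives the first claim. Assertion 1 and (5) then give the second.

For the third, give the description cell $(i,j)$ the symbol $(r_i,c_1,\dots,c_n)$. Join horizontal neighbours and require their symbols to be equal. Join vertical neighbours in the first column only, and require them to agree on $c_1,\dots,c_n$. Attach the visual cells as before. The structure is a plane tree with $O(n^2)$ edges, each carrying at most $2^{n+2}$ arcs. Q.E.D.

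In particular, a perfect plane grammar for $W_n$ with $O(n^2)$ cells needs $\Omega(1.5^{n/2}/n)$ symbols in some cell, whereas four symbols suffice for exactness.

The lower bound uses perfection only through the equality $\Lambda(G)=M(G)$. The first claim goes further. Once a plane grammar for $W_n$ is exact for similarities on the visual cells, the convex hull of its variants has no extended formulation of subexponential size, whatever additional variables and constraints are introduced.

## ARBITRARY WIRINGS. ARBORESCENT GRAMMARS

A *wiring* $D$ is a partition of the border cells $1,\dots,2m$ into pairs $(a,b)$, $a<b$, called *wires*. It defines the set $B_D$ of binary words in which the two ends of each wire have equal signals. Two wires *cross* if their ends alternate. The *crossing graph* has the wires as vertices and the crossing pairs as edges.

Write an opening bracket at the left end of each wire and a closing bracket at its right end. For $0\le g\le2m$, let $\ell(g)$ be the number of wires with $a\le g<b$. A nonempty block $\{g+1,\dots,g'\}$ is *balanced* if its brackets form a well-formed expression. Equivalently,

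$$\ell(g)=\ell(g')\le\ell(j)\qquad(g\le j\le g').$$

As many wires enter a balanced block from the left as leave it to the right.

**Definition 4.** The *width* $s(D)$ is the greatest number of wires having their right end in a balanced block and their left end outside it.

The width determines the cost of perfection up to a polynomial. The construction of a minor from interval covers in the proof below adapts an argument of Hickingbotham, Illingworth, Mohar and Wood [13, Lemma 9], who showed that treewidth and the largest complete minor are linearly related for crossing graphs of chords.

**THEOREM 3.** Let $D$ have $m\ge1$ wires and width $s$.

a) A perfect plane grammar whose images, restricted to the border, form the set $B_D$ has size at least $1.5^s$.

b) The set $B_D$ is generated by an arborescent plane grammar of size $O(m8^s)$.

c) It is also generated by an exact plane grammar of size $O(m^2)$ with at most four symbols in each cell.

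Consequently, a perfect plane grammar of size $N$ for $B_D$ can be replaced by an arborescent plane grammar of size $O(N^7)$.

**Proof.** a) Assume $s\ge1$. By Assertion 1, Theorem 1 and (4), the product of the signals on any two crossing wires is additive. In view of Assertion 4 and (5), it suffices to find a $K_s$ minor in the crossing graph.

Take a balanced block $\{g+1,\dots,g'\}$ attaining $s$, and put $I=[g+\frac12,\,g'+\frac12]$. Regard each wire as an open interval of the real line. Exactly $\ell(g)-s$ wires contain all of $I$; discard them.

Since the block is balanced, every noninteger point of $I$ lies in at least $s$ of the remaining wires. The same holds for an integer $i\in I$. Indeed, if $i$ is a left end, every wire containing $i-\frac12$ contains $i$. If $i$ is a right end, every wire containing $i+\frac12$ contains $i$.

We extract $s$ disjoint covers of $I$ by sweeping from left to right. Begin each cover with a different wire containing the left end of $I$. Suppose that the current wire of one cover ends at $i\in I$. At least $s$ wires contain $i$, and among those already used only the other $s-1$ current wires do. Hence an unused wire can continue this cover. At the end of the sweep, reduce the covers to covers $C_1,\dots,C_s$ that are minimal under inclusion.

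In a minimal cover every wire meets $I$ and no wire contains another. Two intersecting wires of the cover therefore cross. As $I$ is connected, each $C_i$ is connected in the crossing graph.

For $i\ne j$, take a longest wire $e$ of $C_i\cup C_j$, say $e\in C_i$. It meets $I$ without containing it, so one of its ends lies in $I$. Some wire $e'\in C_j$ contains that end. It cannot contain the other end too, since it would then be longer than $e$. Thus $e$ and $e'$ cross, and the $C_i$ form the required minor.

b) A balanced block is either a concatenation of two balanced blocks, or a pair of brackets enclosing a balanced or empty block. Decompose $\{1,\dots,2m\}$ recursively in this way. We obtain an ordered tree whose leaves are the border cells and whose $O(m)$ inner vertices are balanced blocks. It can be drawn in the disc with the leaves in order on the boundary.

Route each wire along the path of the tree between its ends. The edge above a balanced block is used by at most $2s$ wires, and the edge above a leaf by one. A wire passing through an inner vertex uses two of its edges. Hence at most $3s$ wires pass through a vertex of the first kind, and at most $2s+1$ through one of the second kind.

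Make each inner vertex a description cell storing the signals of the wires passing through it. Subdivide each edge by a cell storing the signals of the wires that use it. Require adjacent cells to agree on their common wires. This grammar generates $B_D$. For each adjacent pair of cells one symbol determines the other, so there are at most $2^{3s+1}$ nodes per cell and arcs per edge.

c) Draw the wires as chords, no three passing through one point. Put a cell holding the two signals at each crossing, and join consecutive cells along each chord. The grammar is plane and threaded, so it is exact by Assertion 2.

For the last claim, use $m\le N$ and $8^s\le(1.5^s)^6\le N^6$. Q.E.D.

Part a) also applies when it is only the optimal images for some similarity function whose restrictions form $B_D$. Indeed, for optimal potentials $\varphi$, the subgrammar $G'(\varphi)$ is perfect and plane, and by (1) it generates exactly the optimal images. For example, the bound persists if each equality $v_a=v_b$ is replaced by $v_a\le v_b$, as one sees by taking $F=\sum(v_a-v_b)$.

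## GRAMMARS WITH CELLS OUTSIDE THE PLANE

We finally allow $k$ description cells to lie outside the plane, each with any alphabet and any number of neighbours. This divides the exponent by a factor of order $k$ and no more.

A set $Y$ of binary words *shatters* a set of positions if every assignment to these positions occurs in some word of $Y$. We use Pajor's lemma [14], which states that $Y$ shatters at least $|Y|$ different sets.

**THEOREM 4.** Let $G$ be a perfect grammar generating $W_n$ whose structure becomes plane after the deletion of $k$ description cells. Then

$$|G|\ge\exp\frac{n}{10(k+1)}.$$

For $1\le k\le n$ there is such a grammar of size $O(n^22^{n/k})$.

**Proof.** If $|G|^k\ge\frac12e^{n/8}$, then $|G|^{k+1}\ge e^{n/8}$, because $|G|\ge2$, and the bound holds. Suppose therefore that $|G|^k<\frac12e^{n/8}$.

The $k$ cells admit at most $|G|^k$ combinations of symbols. Choose a combination compatible with the greatest number of images, and delete the other symbols from these cells. The resulting subgrammar $G_1$ is perfect. Its images correspond to a set $Y\subseteq\{0,1\}^{2n}$ of colourings of the threads, with

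$$|Y|\ge4^n|G|^{-k}>2\cdot4^ne^{-n/8}.$$

By Hoeffding's inequality, at most $2\cdot4^ne^{-n/8}$ sets of threads contain fewer than $n/4$ horizontal threads or fewer than $n/4$ vertical ones. By Pajor's lemma, $Y$ therefore shatters a set containing $\lceil n/4\rceil$ threads of each direction.

The last part of Theorem 1 applies to $G_1$, so all products $r_ic_j$ are additive on its variants. Apply Assertion 4 to the shattered threads. Together with (5), it gives

$$|G|\ge|G_1|\ge1.5^{n/4}\ge e^{n/10}.$$

For the upper bound, divide the vertical threads into $k$ groups of at most $\lceil n/k\rceil$ each. Let one description cell store the colours of a group, and join it to all visual cells showing those threads. Join the visual cells of each horizontal thread in a path. The structure is a forest, so the grammar is perfect. Deleting the $k$ description cells leaves parallel paths and isolated cells, which form a plane structure. The size is $O(n^22^{n/k})$. Q.E.D.

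The condition on the border cannot be dropped from these results, since the two-level grammar for $W_n$ is a forest and hence planar as an abstract graph. The base of the exponential in Theorem 2 is located only between $1.5$ and $2$. Within the class of plane grammars, however, passage to a perfect equivalent can require exponential growth, even when the original grammar has four structural symbols and neither recognition algorithm ever replies "don't know."

## LITERATURE CITED

1. M. I. Schlesinger, "Syntactic analysis of two-dimensional visual signals in the presence of noise," Cybernetics, 12, No. 4 (1976).
2. T. Werner, "A linear programming approach to max-sum problem: a review," IEEE Trans. Pattern Anal. Mach. Intell., 29 (2007).
3. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," J. ACM, 62 (2015); arXiv:1111.0837.
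4. V. Kaibel and S. Weltge, "A short proof that the extension complexity of the correlation polytope grows exponentially," Discrete Comput. Geom., 53 (2015); arXiv:1307.3543.
5. P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif, "Extension complexity of the correlation polytope," arXiv:1806.00541 (2018).
6. C. Bessiere, G. Katsirelos, N. Narodytska, and T. Walsh, "Circuit complexity and decompositions of global constraints," Proc. IJCAI (2009).
7. B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, and D. Sokolov, "Monotone circuit complexity of matching," arXiv:2507.16105 (2025).
8. D. Průša and T. Werner, "Universality of the local marginal polytope," IEEE Trans. Pattern Anal. Mach. Intell., 37 (2015).
9. M. Li, A. Shekhovtsov, and D. Huber, "Complexity of discrete energy minimization problems," arXiv:1607.08905 (2016).
10. W. F. McColl, "Planar crossovers," IEEE Trans. Comput., C-30 (1981).
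11. R. Gurjar, A. Korwar, J. Messner, S. Straub, and T. Thierauf, "Planarizing gadgets for perfect matching do not exist," Proc. MFCS (2012).
12. A. Chauhan, R. Gurjar, K. Rothmund, and T. Thierauf, "Planarizing gadgets for $(k,l)$-tight graphs do not exist," arXiv:2605.08016 (2026).
13. R. Hickingbotham, F. Illingworth, B. Mohar, and D. R. Wood, "Treewidth, circle graphs and circular drawings," arXiv:2212.11436 (2022).
14. A. Pajor, Sous-espaces $\ell_1^n$ des espaces de Banach, Hermann, Paris (1985).
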